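# A Short Proof of the Maximum Principle for Time-Optimal Processes with Piecewise Continuous Controls

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove Pontryagin's maximum principle for the minimum-time transfer between two points by an autonomous system $\dot x=f(x,u)$. The functions $f$ and $f_x$ are continuous, and the controls are piecewise continuous with values in an arbitrary topological space. The maximum condition, the nonnegativity of the Hamiltonian and its constancy all come from one finite-dimensional minimization. Only compactness and the standard theorems on solutions of differential equations are used.

This note gives a shorter route to the **maximum principle** as established by V. G. Boltyanskii ⁽¹⁾, with the same hypotheses and conclusion. We cut the optimal control into arcs, some of zero duration, and vary only the durations, a device that goes back to A. Ya. Dubovitskii and A. A. Milyutin ⁽²⁾. We then allow slightly less time than the transfer requires, and share it among the arcs so as to miss the target by little. At the best allocation nothing is gained by moving time from one arc to another or by discarding time. In the limit these two facts are the maximum principle. Earlier proofs are compared with this one at the end of the note.

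Let $U$ be any topological space, and let

$$\dot x=f(x,u),\qquad x\in\mathbb R^n,\quad u\in U, \tag{1}$$

where $f$ and its Jacobian matrix $f_x$ are continuous on $\mathbb R^n\times U$. A **control** is a piecewise continuous map $u:[t_0,t_1]\to U$, where $t_0<t_1$. This means that there are finitely many **break points**, including $t_0$ and $t_1$, and that strictly between consecutive ones $u$ agrees with a map continuous on the closed interval. The value at a break point does not affect the motion; as usual, it is taken to be a one-sided limit.

*A control $u(t)$ and its trajectory $x(t)$, leading from $x_0=x(t_0)$ to $x_1=x(t_1)$, are **optimal** if no control leads from $x_0$ to $x_1$ in time less than $T=t_1-t_0$.* Fix such a pair.

We first describe the variations. An **arc** is a continuous map $w:\mathbb R\to U$. Write $\varphi_w(t,\xi)$ for the solution of $\dot y=f(y,w(t))$, $y(0)=\xi$. By the theorem on differentiable dependence on initial data (⁽³⁾, Chapter V, Theorem 3.1), $\varphi_w$ is of class $C^1$ on its open domain in $\mathbb R\times\mathbb R^n$, and the matrix $Y=\partial\varphi_w/\partial\xi$ satisfies

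$$\dot Y=f_x(\varphi_w(t,\xi),w(t))\,Y,\qquad Y(0)=I. \tag{2}$$

A **subdivision** of $u$ consists of instants $t_0=\theta_0\le\theta_1\le\dots\le\theta_m=t_1$ and arcs $w_1,\dots,w_m$ such that, with $a_i=\theta_i-\theta_{i-1}$,

$$w_i(t)=u(\theta_{i-1}+t)\qquad\text{for }0<t<a_i .$$

*If the duration $a_i$ is zero, the arc $w_i$ is arbitrary.* Now run the same arcs for other durations $s=(s_1,\dots,s_m)$, putting

$$y_0=x_0,\qquad y_i=\varphi_{w_i}(s_i,y_{i-1}),\qquad E(s)=y_m .$$

For $s=a=(a_1,\dots,a_m)$ we have $y_i=x(\theta_i)$, so $E(a)=x_1$. As a composition of $C^1$ maps with open domains, $E$ is defined and of class $C^1$ in a full neighbourhood of $a$ in $\mathbb R^m$. If $s$ lies in this neighbourhood and $s\ge0$ (coordinatewise), then a piecewise continuous control leads from $x_0$ to $E(s)$ in time $\sum s_i$. Optimality therefore gives

$$E(s)\ne E(a)\qquad\text{whenever }s\ge0,\quad \textstyle\sum s_i<T. \tag{3}$$

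Below, $\partial_i$ denotes $\partial/\partial s_i$, and all norms are Euclidean.

**Lemma.** *Let $a\in\mathbb R^m$, $a\ge0$, $\sum a_i=T>0$. Let $E$ be a $C^1$ map of a neighbourhood of $a$ into $\mathbb R^n$ that satisfies (3). Then there is a unit row vector $p$ such that*

$$\max\{0,\;p\,\partial_iE(a)\}\le p\,\partial_kE(a)\qquad\text{for all }i\text{ and all }k\text{ with }a_k>0. \tag{4}$$

**Proof.** Take a closed ball $B$ centred at $a$ inside the neighbourhood. For $\lambda<1$ close to $1$, let $s^\lambda$ minimize

$$G(s)=|E(s)-E(a)|+|s-a|^2$$

on the compact set $D_\lambda=\{s\in B:\ s\ge0,\ \sum s_i\le\lambda T\}$. Since $\lambda a\in D_\lambda$,

$$|s^\lambda-a|^2\le G(s^\lambda)\le G(\lambda a)\to0\qquad\text{as }\lambda\to1 .$$

By (3), the vector $E(a)-E(s^\lambda)$ is not zero. Let $p^\lambda$ be the unit row vector in its direction. Then $G$ is differentiable at $s^\lambda$, and

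$$-\partial_iG(s^\lambda)=p^\lambda\,\partial_iE(s^\lambda)-2(s_i^\lambda-a_i). \tag{5}$$

Let $a_k>0$. For $\lambda$ close to $1$, the point $s^\lambda$ is interior to $B$ and $s_k^\lambda>0$. We therefore stay in $D_\lambda$ if we take a small amount from $s_k^\lambda$ and either discard it or add it to $s_i^\lambda$. Neither move can decrease $G$, so

$$0\le-\partial_kG(s^\lambda),\qquad -\partial_iG(s^\lambda)\le-\partial_kG(s^\lambda).$$

Let $\lambda\to1$ along a sequence for which $p^\lambda$ converges to a unit vector $p$. By (5), these inequalities become (4). ∎

To interpret (4), introduce for row vectors $\psi$ the function $H(x,\psi,u)=\psi f(x,u)$. Along the optimal process consider the system

$$\dot x=\frac{\partial H}{\partial\psi},\qquad \dot\psi=-\frac{\partial H}{\partial x}=-\psi\,f_x(x(t),u(t)), \tag{6}$$

understood away from the break points. Its first equation is (1). The second is linear, so it has a unique continuous solution $\psi_p(t)$ on $[t_0,t_1]$ with $\psi_p(t_1)=p$. This solution is linear in $p$, and it vanishes nowhere if $p\ne0$. Put

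$$H_p(t,v)=\psi_p(t)\,f(x(t),v).$$

Take any subdivision, and let $Y_j(t)$ be the matrix (2) for $w=w_j$, $\xi=x(\theta_{j-1})$. By (2) and (6), the product $\psi_p(\theta_{j-1}+t)\,Y_j(t)$ has zero derivative for $0<t<a_j$. Hence

$$\psi_p(\theta_j)\,Y_j(a_j)=\psi_p(\theta_{j-1}),$$

which also holds trivially when $a_j=0$. The chain rule gives

$$\partial_iE(a)=Y_m(a_m)\cdots Y_{i+1}(a_{i+1})\,f(x(\theta_i),w_i(a_i)).$$

Multiplying on the left by $p=\psi_p(\theta_m)$, we obtain

$$p\,\partial_iE(a)=H_p(\theta_i,w_i(a_i)). \tag{7}$$

In the three theorems that follow, $f$ and $f_x$ are continuous, and $u(t)$, $x(t)$ are optimal among piecewise continuous controls, as above. Theorems 2 and 3 are numbered as in ⁽¹⁾.

**Theorem 1.** *There is a unit vector $p$ such that*

$$\max\{0,\;H_p(\tau,v)\}\le H_p(\sigma,u(\sigma))\qquad\text{for all }\tau,\sigma\in[t_0,t_1],\ v\in U. \tag{8}$$

**Proof.** It suffices to treat instants $\sigma$ that are not break points, since the others then follow by a one-sided limit. For each triple $(\tau,v,\sigma)$, inequality (8) defines a closed subset of the unit sphere. The sphere is compact, so it is enough to find one $p$ for any given finite set of triples.

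Cut $[t_0,t_1]$ at the break points and at all the instants $\tau$, $\sigma$ of these triples. Turn each piece of $u$ into an arc by shifting it to start at time $0$ and extending it continuously by constants. Then, for each triple, insert at the instant $\tau$ the constant arc $w\equiv v$ with duration zero. Arcs inserted at the same instant may be listed in any order.

Apply the lemma to this subdivision to obtain $p$. For a given triple, let $i$ be the index of its inserted arc, and let $k$ be the index of the arc of positive duration ending at $\sigma$. By (7),

$$p\,\partial_iE(a)=H_p(\tau,v),\qquad p\,\partial_kE(a)=H_p(\sigma,u(\sigma)).$$

Thus (4) gives (8). ∎

**Theorem 2 (Pontryagin's maximum principle).** *There is a continuous, nowhere vanishing vector $\psi(t)$ satisfying (6) such that, for every $t\in[t_0,t_1]$,*

$$H(x(t),\psi(t),u(t))=\max_{v\in U}H(x(t),\psi(t),v)\ge0 .$$

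**Proof.** Take $\psi=\psi_p$ with $p$ from Theorem 1, and put $\tau=\sigma=t$ in (8). ∎

**Theorem 3.** *For this vector $\psi(t)$, the quantity $H(x(t),\psi(t),u(t))$ is a nonnegative constant.*

**Proof.** Put $v=u(\tau)$ in (8), and then interchange $\tau$ and $\sigma$. ∎

**Remark.** Constancy also holds for every other vector $\psi_p$ with the properties in Theorem 2. The classical argument for this, which is not needed above, runs as follows. On the closed interval between two consecutive break points, let $w$ be the continuous map that agrees with $u$ inside. By continuity, $M(t)=\max_vH_p(t,v)$ equals $H_p(t,w(t))$ on this whole interval. So $M(t')-M(t)$ lies between the values of $H_p(t',v)-H_p(t,v)$ at $v=w(t)$ and at $v=w(t')$. Both values are $o(t'-t)$, because

$$\partial_tH_p(t,v)=\psi_p\,[\,f_x(x,v)f(x,w(t))-f_x(x,w(t))f(x,v)\,]$$

is continuous in $(t,v)$ and vanishes at $v=w(t)$. Hence $M$ is constant on each of these closed intervals, and so on $[t_0,t_1]$.

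We close by comparing the proof with earlier ones. The argument of ⁽¹⁾ builds a cone from needle variations and finds a hyperplane supporting it. Its essential step, stated there without proof, is that a process whose cone fills the space is not optimal. Complete accounts such as ⁽⁴⁾ establish this by a topological argument. No such step occurs here, because no varied trajectory is required to hit the target.

The simplest complete proofs for piecewise continuous controls known to me are those of A. Korytowski ⁽⁵⁾ and of A. V. Dmitruk and N. P. Osmolovskii ⁽⁶⁾. They allow general endpoint constraints, which are not treated here. Even for the present problem, their scheme requires three steps:

- proving that the endpoint is smooth in the nonnegative widths of a packet of needles, where several needles may share an instant;
- extending this map to negative widths;
- invoking the multiplier rule for equality and inequality constraints.

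Moreover, ⁽⁶⁾ first treats a fixed time interval, and passes to free time and proves the constancy of $H$ separately. In the proof above, $E$ is smooth in a full neighbourhood by its definition. The lemma, proved from the existence of a minimum alone, replaces the multiplier rule. The three assertions about $H$ are cases of the single inequality (8).

The individual ideas have earlier sources. Varying durations is, in substance, the $v$-change of time of ⁽²⁾ with piecewise constant $v$; see ⁽⁷⁾ for a recent account. Remark 4 of ⁽⁶⁾ points out that inserting an interval makes the endpoint map smooth. The $v$-change method passes to a new independent variable and an auxiliary control system, and applies the multiplier rule to the resulting problem; here these steps are omitted. The passage by compactness from finite sets of variations to all of them is also due to Dubovitskii and Milyutin, and is used in ⁽⁶⁾.

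The proof of the lemma adapts E. J. McShane's penalty proof of the multiplier rule ⁽⁸⁾. The normalized miss vector serves as a multiplier in proofs for measurable controls based on Ekeland's principle, such as F. H. Clarke's ⁽⁹⁾. Moving a resource from one coordinate to another is the familiar argument for Gibbs's lemma on optimal allocation. The contribution of this note is to combine these ideas, with the total time held as a budget strictly below $T$, so that one minimization yields the whole theorem.

## REFERENCES CITED

1. V. G. Boltyanskii, The maximum principle in the theory of optimal processes, *Dokl. Akad. Nauk SSSR*, **119**, No. 6 (1958).
2. A. Ya. Dubovitskii, A. A. Milyutin, Extremum problems in the presence of restrictions, *Zh. Vychisl. Mat. Mat. Fiz.*, **5**, No. 3, 395 (1965).
3. P. Hartman, *Ordinary Differential Equations*, Wiley, New York (1964).
4. L. S. Pontryagin, V. G. Boltyanskii, R. V. Gamkrelidze, E. F. Mishchenko, *The Mathematical Theory of Optimal Processes*, Interscience, New York (1962).
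5. A. Korytowski, A simple proof of the maximum principle with endpoint constraints, *Control and Cybernetics*, **43**, No. 1 (2014).
6. A. V. Dmitruk, N. P. Osmolovskii, On the proof of Pontryagin's maximum principle by means of needle variations, *J. Math. Sci.*, **218**, No. 5, 581 (2016); arXiv:1412.2363.
7. A. V. Dmitruk, Variations of $v$-change of time in an optimal control problem with state and mixed constraints, *Izv. Math.*, **87**, No. 4, 726 (2023).
8. E. J. McShane, The Lagrange multiplier rule, *Amer. Math. Monthly*, **80**, No. 8, 922 (1973).
9. F. H. Clarke, The maximum principle under minimal hypotheses, *SIAM J. Control Optim.*, **14**, No. 6, 1078 (1976).
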